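# GENERALIZED MUTUAL INFORMATION MAXIMIZED OVER ALL PRIORS, FROM THE JEFFREYS PRIOR TO SPHERE PACKINGS

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous déterminons l'asymptotique du maximum, sur tous les priors, de l'information mutuelle associée à une $f$-divergence. Le prior de Jeffreys atteint ce maximum au premier ordre pour la divergence du khi-deux, mais pas pour celle de Hellinger ni pour la variation totale. Dans ce dernier cas, la constante optimale est donnée par la densité maximale des empilements de sphères.

**Mots-clés.** Prior de référence, prior de Jeffreys, $f$-divergence, empilement de sphères

**Abstract.** When $f$ behaves like $x^\beta$ near $0$, the Jeffreys prior is known to maximize the large-sample limit of the $f$-divergence mutual information among fixed continuous priors. We extend this limit to models without log-concavity, to arbitrary priors when $\beta>-1$, and to the exponent $\beta=1$ of total variation. We then find the asymptotics of the maximal information at a given sample size. The Jeffreys prior attains it to first order for $-1\le\beta<0$. For $0<\beta\le1$ no fixed prior does, and for $\beta=1$ the optimal constant is given by the sphere packing density. For $\beta>-1$, the maximizing priors nevertheless converge weakly to the Jeffreys prior.

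**Keywords.** Reference prior, Jeffreys prior, $f$-divergence, sphere packing

## 1 Introduction

Bernardo (1979) proposed to select a prior by maximizing the mutual information between the parameter and a large sample. For Shannon's information in a regular model, three facts support the Jeffreys prior. It maximizes the large-sample limit of the criterion, it asymptotically attains the maximum over all priors (Clarke and Barron, 1994), and it is the weak limit of the exact maximizers (Scholl, 1998).

Van Biesbroeck, Gauchy, Garnier and Feau (2023) extended the first fact to $f$-divergences with $f(x)\sim\alpha x^\beta$ at $0$ and $\beta<0$. They assume a log-concave likelihood, an exponential moment for the Hessian of its logarithm, and a positive continuous prior. Van Biesbroeck (2024) treated $0<\beta<1$ for continuous priors, strongly log-concave likelihoods and sub-Gaussian scores. Earlier expansions for smooth priors are due to Clarke and Sun (1997), Ghosh et al. (2011) and Liu et al. (2014). In all these works the prior is fixed before the sample size grows. Maximization over all priors has been studied for Sibson's information, a different functional, in multinomial and Gaussian models (Yagli et al., 2018; Fan et al., 2026).

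In this paper we first weaken the hypotheses of the limit formula and extend it to $\beta=1$. Our main contribution is to decide which of the other two facts survive for $f$-divergences, a question of which we know no earlier treatment. The second fact holds for $-1\le\beta<0$ and fails for $0<\beta\le1$. The third holds on both sides of $0$, for $-1<\beta\le1$.

Section 2 sets the framework and Section 3 describes the divergences. The two theorems are stated in Section 4 and proved in Sections 5 and 6, from lemmas established independently in Section 7. Section 8 lists what remains open.

## 2 Bayesian framework and notations

Let $\Theta\subset\mathbb R^d$ be compact with positive Lebesgue measure, and let $U\supset\Theta$ be open. The model is a positive, jointly measurable likelihood $\ell(y|\theta)$, $\theta\in U$, with respect to a $\sigma$-finite measure $\mu$. The sample $\mathbf Y=(Y_1,\dots,Y_k)$ has likelihood $\ell_k(\mathbf y|\theta)=\prod_i\ell(y_i|\theta)$ and law $\mathbb P_\theta$.

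A prior is any Borel probability measure $\pi$ on $\Theta$, and $\pi(\theta)$ denotes the density of its absolutely continuous part. The parameter $T$ has law $\pi$ under $\mathbb E_\pi$ and equals $\theta$ under $\mathbb E_\theta$. For a finite measure $\nu$ on $U$, put
$$Z_k(\theta')=\frac{\ell_k(\mathbf Y|\theta')}{\ell_k(\mathbf Y|T)},\qquad X_k[\nu]=\int Z_k\,d\nu .$$
Thus $\mathbb E_\theta X_k[\nu]$ is the mass of $\nu$. The $f$-divergence mutual information is
$$I_{d_f}(\pi|k)=\mathbb E_\pi f(X_k[\pi]).$$

We write $|\cdot|$ for determinants and volumes, $B(\theta,t)$ for closed Euclidean balls, and $\omega_d=|B(0,1)|$. The vector $\xi$ is standard normal in $\mathbb R^d$, with density $\varphi$. The maximal density of a packing of $\mathbb R^d$ by equal balls is $\Delta_d$. Positive constants $c,C$ may change from line to line and never depend on $k$. Finally,
$$M_k\pi(\theta)=\sup_{t\ge k^{-1/2}}t^{-d}\pi(B(\theta,t)),\qquad M\pi=\sup_kM_k\pi .$$

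## 3 The divergences under study

**Definition 1** (Exponent). Let $\beta\le1$, $\beta\neq0$. A function $f:(0,\infty)\to\mathbb R$ has exponent $\beta$ if
$$f(x)=a+bx+\alpha g(x),\qquad \alpha\ne0,\qquad g(x)\underset{x\to0^+}{\sim}x^\beta,$$
and the following holds.

- If $\beta<0$: $a=b=0$, and $g$ is measurable, locally bounded and $O(x)$ at infinity.
- If $\beta>0$: $f$ is convex, $\alpha<0$, and $g(x)=O(x^\gamma)$ at infinity for some $\gamma<1$.

The first case is the class of Van Biesbroeck et al. (2023). In the second, $g$ is concave with sublinear growth, hence nondecreasing and subadditive. For every $\gamma<1$ close enough to $1$, it satisfies
$$g(x)\le C(x^\beta+x^\gamma)\ \text{ if }0<\beta<1,\qquad g(x)\le\min(x,Cx^\gamma)\ \text{ if }\beta=1.\tag{1}$$

| Divergence | $f(x)$ | $g(x)$ | $\beta$ |
|---|---|---|---|
| chi-squared | $(1-x)^2/x$ | $f(x)$ | $-1$ |
| squared Hellinger | $(1-\sqrt x)^2$ | $\sqrt x$ | $1/2$ |
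| total variation | $\lvert 1-x\rvert/2$ | $\min(x,1)$ | $1$ |
| triangular | $(1-x)^2/(1+x)$ | $x/(1+x)$ | $1$ |

For total variation, $I_{d_f}$ is the global sensitivity index of Borgonovo (2007).

## 4 Main results

**Assumption 1.** The map $\theta\mapsto\sqrt{\ell(\cdot|\theta)}$ is continuously differentiable from $U$ to $L^2(\mu)$ and injective on $\Theta$. The Fisher information $\mathcal I(\theta)$, equal to four times the Gram matrix of its partial derivatives, is positive definite.

**Assumption 2** (required only if $\beta<0$ or $\beta=1$). Each function $\ell(y|\cdot)$ is $C^1$, and $\mathbb E_\theta\|\nabla_\theta\log\ell(Y_1|\theta)\|^q$ is locally bounded on $U$ for some $q>2$. If $\beta<0$, then also $q>d\max(1,|\beta|)$.

Let $V(A)=\int_A|\mathcal I(\theta)|^{1/2}d\theta$. The Jeffreys prior is $J=V(\cdot\cap\Theta)/V(\Theta)$. Set
$$r_k=k^{d\beta/2},\quad C_\beta=(2\pi)^{d\beta/2}(1-\beta)^{-d/2}\quad\text{if }\beta<1,$$
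$$r_k=(k/\log k)^{d/2},\quad C_1=\omega_d\,d^{d/2}\quad\text{if }\beta=1 .$$
Define
$$\Lambda(\pi)=\int_{\{\pi(\theta)>0\}}\pi(\theta)^{1+\beta}|\mathcal I(\theta)|^{-\beta/2}d\theta,$$
except that $\Lambda(\pi)=\infty$ when $\beta>0$ and $\pi$ has a singular part. Note that $\Lambda(J)=V(\Theta)^{-\beta}$.

**Theorem 1** (Fixed priors). *Let $f$ have exponent $\beta$, and suppose Assumptions 1 and 2. Let $\pi$ be a prior, subject to no condition if $\beta>-1$. If $\beta=-1$, suppose $\pi(\theta)>0$ a.e. on $\Theta$. If $\beta<-1$, suppose that $\pi$ is absolutely continuous and that, for some $c_0>0$,*
$$\pi(B(\theta,t))\ge c_0t^d\qquad(\theta\in\Theta,\ 0<t\le1).\tag{2}$$
*Then*
$$\lim_{k\to\infty}r_k\big(I_{d_f}(\pi|k)-a-b\big)=\alpha C_\beta\Lambda(\pi).\tag{3}$$
*If $\alpha\beta(1+\beta)<0$, then $\alpha\Lambda(\pi)\le\alpha\Lambda(J)$, with equality only for $\pi=J$.*

**Theorem 2** (Maximum over all priors). *Let $f$ have exponent $\beta\in[-1,1]$ with $\alpha\beta<0$. Suppose Assumptions 1 and 2, and $|\partial\Theta|=0$. Then*
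$$\lim_{k\to\infty}r_k\Big(\sup_\pi I_{d_f}(\pi|k)-a-b\Big)=\kappa\,\alpha C_\beta\Lambda(J),\tag{4}$$
*where $\kappa$ depends only on $\beta$ and $d$, and*

1. *$\kappa=1$ if $-1\le\beta<0$;*
2. *$[(1-\beta)(1+\beta)^{1+\beta}]^{d/2}\le\kappa<1$ if $0<\beta<1$;*
3. *$\kappa=1/(2^d\Delta_d)$ if $\beta=1$.*

*If $\beta>-1$, every sequence of priors with $I_{d_f}(\pi_k|k)\ge\sup_\pi I_{d_f}(\pi|k)-o(1/r_k)$ converges weakly to $J$.*

The condition $\alpha\beta<0$ holds whenever $f$ is convex. In case 3, the Minkowski–Hlawka bound $\Delta_d\ge2^{1-d}$ (Rogers, 1964) gives $\kappa\le1/2$. Comparing (3) and (4), no fixed prior attains (4) when $\beta>0$. For total variation the two results read
$$1-I_{d_f}(J|k)\sim\frac{\omega_d}{V(\Theta)}\Big(\frac{d\log k}{k}\Big)^{d/2},\qquad 1-\sup_\pi I_{d_f}(\pi|k)\sim\frac{1-I_{d_f}(J|k)}{2^d\Delta_d}.$$
The optimum is approached by uniform priors on Hellinger packings, which Ghosal et al. (1997) proposed as noninformative priors on other grounds.

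The assumptions cover Cauchy and Student location-scale models, which are not log-concave. The first sentence of Assumption 2 implies the differentiability in Assumption 1, by Vitali's theorem. It is also weaker than the exponential moment of Van Biesbroeck et al. (2023), imposed on a neighbourhood of $\Theta$. Indeed, let $S$ be the score and $W$ the local supremum of the norm of the Hessian of $\log\ell$. For small $h$, Taylor's formula gives $\mathbb E_\theta e^{h^TS-\|h\|^2W/2}\le1$. Hence $(\mathbb E_\theta e^{h^TS/2})^2\le\mathbb E_\theta e^{\|h\|^2W/2}$, and $S$ has moments of every order.

Condition (2) holds for a positive continuous prior on a convex body or a Lipschitz domain. The theorem of Van Biesbroeck et al. (2023) states no such condition, but one is needed when $\beta<-1$. Take the model $\mathcal N(\theta,1)$ and the uniform prior on $[-1,0]\cup\bigcup_{n\ge3}A_n$, where $A_n=[2^{-n},2^{-n}+e^{-n^2}]$. Let $k=16^n$, $m=\pi(A_n)$ and $E=\{T\in A_n,\ |\bar Y-2^{-n}|\le2^{-n-3}\}$. For large $n$, the event $E$ has probability at least $m/2$, and $\mathbb E_\pi[X_k[\pi];E]\le m(m+2e^{-c4^n})\le2m^2$. Jensen's inequality gives $\mathbb E_\pi X_k[\pi]^\beta\ge cm^{1+\beta}$, which outgrows every power of $k$.

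## 5 Proof of theorem 1

Fix a compact neighbourhood $K\subset U$ of $\Theta$. Let $\rho(\theta,\theta')=2\|\sqrt{\ell(\cdot|\theta)}-\sqrt{\ell(\cdot|\theta')}\|_2$, and let $B_\rho$ denote its closed balls in $\Theta$. By Assumption 1, uniformly in $\theta\in K$,
$$\rho(\theta,\theta+h)=(1+o(1))\|\mathcal I(\theta)^{1/2}h\|\qquad(h\to0).\tag{5}$$
By injectivity and compactness, $c\|\theta-\theta'\|\le\rho(\theta,\theta')\le C\|\theta-\theta'\|$ on $\Theta$. The usual comparison of the $L^1$ and Hellinger distances gives
$$\mathbb E_\theta|Z_k(\theta')-Z_k(\theta'')|\le\sqrt k\,\rho(\theta',\theta'').\tag{6}$$
Put $t_k=\sqrt{d\log k/k}$, and
$$G_k(\pi,A)=r_k\,\mathbb E_\pi[g(X_k[\pi]);T\in A],\qquad G_k(\pi)=G_k(\pi,\Theta).$$
Since $r_k(I_{d_f}(\pi|k)-a-b)=\alpha G_k(\pi)$, we must show that $G_k(\pi)\to C_\beta\Lambda(\pi)$.

We use three standard facts on the differentiation of measures (Rudin, 1987, Chapters 7 and 8).

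- For Lebesgue-a.e. $\theta$, $M\pi(\theta)<\infty$ and the total variation of $\pi-\pi(\theta)\mathrm{Leb}$ on $B(\theta,t)$ is $o(t^d)$. We call such points regular.
- For almost every $\theta$ under the singular part of $\pi$, $t^{-d}\pi(B(\theta,t))\to\infty$.
- If $\pi$ has a density in $L^p$ with $p>1$, then $M\pi\in L^p$.

**Step 1: convergence in distribution.** Let $\theta\in\Theta$ be regular. Split $\pi$ into its restrictions to $B(\theta,R/\sqrt k)$ and to the complement.

On the ball, replacing $\pi$ by $\pi(\theta)\mathrm{Leb}$ changes $k^{d/2}X_k$ by $o(1)$ in $L^1(\mathbb P_\theta)$. By Lemma 2, this part of $k^{d/2}X_k[\pi]$ converges in distribution to
$$\pi(\theta)\int_{\|h\|\le R}\frac{\varphi(\xi-\mathcal I(\theta)^{1/2}h)}{\varphi(\xi)}\,dh .$$
By Lemma 1(i), the other part has a moment of order $1/2$ at most $C\,M\pi(\theta)^{1/2}e^{-cR^2}$. Letting $R\to\infty$ yields
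$$k^{d/2}X_k[\pi]\Longrightarrow\pi(\theta)|\mathcal I(\theta)|^{-1/2}/\varphi(\xi)\qquad\text{under }\mathbb P_\theta.\tag{7}$$
For $\beta<1$ we have $\mathbb E\varphi(\xi)^{-\beta}=\int\varphi^{1-\beta}=C_\beta$.

**Step 2: the case $0<\beta<1$.** Fatou's lemma and (7) give $\liminf G_k(\pi)\ge C_\beta\int\pi(\theta)^{1+\beta}|\mathcal I(\theta)|^{-\beta/2}d\theta$.

Suppose $\pi$ has a singular part. By (6), there is $\delta>0$ such that $\mathbb P_\theta(Z_k(\theta')\ge1/2)\ge1/2$ whenever $\theta,\theta'\in\Theta$ and $\|\theta'-\theta\|\le\delta/\sqrt k$. Concavity and monotonicity of $g$ then give
$$\mathbb E_\theta g(X_k[\pi])\ge\tfrac12\,g\big(\tfrac12\pi(B(\theta,\delta/\sqrt k))\big).$$
After multiplication by $r_k$, this tends to infinity almost everywhere under the singular part. Hence $G_k(\pi)\to\infty$.

The only remaining case is a prior with density in $L^{1+\beta}$. Take $\gamma>\beta$ in (1), and let $x=k^{d/2}X_k[\pi]$. Then $r_kg(X_k[\pi])\le C(x^\beta+x^\gamma)$. At a regular point, Lemma 1(i) bounds every moment of $x$ of order in $(0,1)$. So these variables are uniformly integrable, and
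$$r_k\mathbb E_\theta g(X_k[\pi])\to C_\beta\,\pi(\theta)^\beta|\mathcal I(\theta)|^{-\beta/2}.\tag{8}$$
By (1) and Lemma 1(i) with $\gamma'=\beta$, the left side is at most $C\,M\pi(\theta)^\beta$. This is $\pi$-integrable by Hölder's inequality, and dominated convergence concludes.

**Step 3: the case $\beta=1$.** Note that $r_kt_k^d=d^{d/2}$. By (5), at a regular point,
$$r_k\,\pi(B_\rho(\theta,\lambda t_k))\to\lambda^dC_1\,\pi(\theta)|\mathcal I(\theta)|^{-1/2}.$$
The limit is infinite almost everywhere under the singular part. Lemma 6(i) and Fatou's lemma give $\liminf G_k(\pi)\ge\lambda^dC_1\Lambda(\pi)$ for every $\lambda<1$.

If $\Lambda(\pi)<\infty$, then $M\pi$ is $\pi$-integrable, and $r_k\pi(B_\rho(\theta,\lambda t_k))\le C\,M\pi(\theta)$. Lemma 6(ii) and dominated convergence give $\limsup G_k(\pi)\le\lambda^dC_1\Lambda(\pi)$ for every $\lambda>1$.

**Step 4: the case $\beta<0$.** For every $\varepsilon>0$,
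$$|g(x)-x^\beta|\le\varepsilon x^\beta+C_\varepsilon(1+x).\tag{9}$$
Since $r_k\to0$, $\mathbb E_\pi X_k[\pi]=1$ and $\Lambda(\pi)<\infty$, we may take $g(x)=x^\beta$. Fatou's lemma and (7) give $\liminf G_k(\pi)\ge C_\beta\Lambda(\pi)$.

Suppose $\beta<-1$. For $0<\delta\le1$, let $\nu$ be $\pi$ conditioned on $B(\theta,\delta/\sqrt k)$. By (2) and Jensen's inequality, $k^{d/2}X_k[\pi]\ge c_0\delta^d(\int Z_k^{1/q}d\nu)^q$. If the last integral is at most $1/2$, then $\int|Z_k^{1/q}-1|^qd\nu\ge2^{-q}$. Lemma 3(i) and Markov's inequality therefore give
$$\mathbb P_\theta\big(k^{d/2}X_k[\pi]\le c_02^{-q}\delta^d\big)\le C\delta^q .$$
Thus the negative moments of $k^{d/2}X_k[\pi]$ of order less than $q/d$ are bounded uniformly in $k$ and $\theta$. As $|\beta|<q/d$, the limit (8) holds a.e. and boundedly, which proves (3).

Suppose now $-1\le\beta<0$. Fix $\varepsilon$, and take $L$ and then $k$ large as in Lemma 5. Let $A\subset\Theta$ be Borel. Let $Q_j$ be the half-open cubes of the grid of mesh $L/\sqrt k$ for which $m_j=\pi(A\cap Q_j)>0$, and let $\nu_j$ be $\pi$ conditioned on $A\cap Q_j$. Since $X_k[\pi]\ge m_jX_k[\nu_j]$, Lemma 5(i) gives, for all $\pi$ and $A$ simultaneously,
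$$G_k(\pi,A)\le(1+\varepsilon)C_\beta\sum_jm_j^{1+\beta}V(Q_j)^{-\beta}.\tag{10}$$
Take $A=\Theta$. If $\beta=-1$, the sum has upper limit at most $V(\Theta)=\Lambda(\pi)$.

If $\beta>-1$, the sum equals $\int_Kw_k^{1+\beta}dV$, where $w_k=m_j/V(Q_j)$ on $Q_j$ and $w_k=0$ elsewhere. We have $w_k\to\pi(\theta)|\mathcal I(\theta)|^{-1/2}$ a.e. The functions $w_k^{1+\beta}$ are uniformly integrable, because $\int w_kdV=1$ and $0<1+\beta<1$. So the sum tends to $\Lambda(\pi)$. Letting $\varepsilon\to0$ completes the proof of (3).

**Step 5: optimality.** Leaving aside the case $\Lambda(\pi)=\infty$, we have $\Lambda(\pi)=\Lambda(J)\int w^{1+\beta}dJ$, where $w=\pi(\theta)/J(\theta)$. For $-1<\beta<0$, the power is increasing and strictly concave, and $\int w\,dJ\le1$. For $\beta>0$ or $\beta<-1$, it is strictly convex, and $\int w\,dJ=1$. Jensen's inequality and its equality case give the last assertion. ∎

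## 6 Proof of theorem 2

We must find the limit of $\sup_\pi G_k(\pi)$ when $\beta<0$, and of $\inf_\pi G_k(\pi)$ when $\beta>0$. For $\beta<0$, (9) and (10) show that replacing $g$ by $x^\beta$ changes $G_k(\pi)$ by $o(1)$ uniformly in $\pi$, so we make this replacement. For $0<\beta<1$, $\kappa$ is the constant of Lemma 4(ii). The localization scheme is modelled on the proof of Zador's quantization theorem (Graf and Luschgy, 2000).

**Step 1: a bound for every sequence of priors.** Let $A\subset\Theta$ be Borel, let $v>V(\bar A)$, and let $\pi_k(A)\to p$, possibly along a subsequence. We claim that
$$\limsup G_k(\pi_k,A)\le\kappa C_\beta\,p^{1+\beta}v^{-\beta}\quad(\beta<0),\qquad\liminf G_k(\pi_k,A)\ge\kappa C_\beta\,p^{1+\beta}v^{-\beta}\quad(\beta>0),\tag{11}$$
with $0^0=1$.

Define $Q_j,m_j,\nu_j$ as in (10), with $\pi=\pi_k$. For large $k$ we have $\sum_jV(Q_j)\le v$. For $\beta<0$, the claim follows from (10) and Hölder's inequality. For $\beta>0$ we may assume $p>0$.

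Let $0<\beta<1$ and $m_j'=\min(m_j,k^{-d/4})$. Monotonicity of $g$, Lemma 5(ii), and Jensen's inequality for $x\mapsto x^{-\beta}$ give
$$\frac{G_k(\pi_k,A)}{(1-\varepsilon)\kappa C_\beta}\ge\sum_jm_j\Big(\frac{V(Q_j)}{m_j'}\Big)^{-\beta}\ge\pi_k(A)^{1+\beta}\Big(\sum_j\frac{m_j}{m_j'}V(Q_j)\Big)^{-\beta}.$$
Since $m_j/m_j'\le1+k^{d/4}m_j$ and $V(Q_j)\le CL^dk^{-d/2}$, the last sum is at most $v+o(1)$. The claim follows.

Let $\beta=1$, $\lambda<1$ and $m(\theta)=\min\{\pi_k(B_\rho(\theta,\lambda t_k)),k^{-\lambda d/2}\}$. Lemma 6(i), the Cauchy–Schwarz inequality and Lemma 7(i) give
$$G_k(\pi_k,A)\ge(1-o(1))\,r_k\int_Am\,d\pi_k\ge(1-o(1))\frac{r_k\,\pi_k(A)^2}{N(A,\lambda t_k)+k^{\lambda d/2}},$$
where $N$ is the packing number of Lemma 7. By Lemma 7(ii), the denominator is at most $r_k\lambda^{-d}v/(\kappa C_1)$ for large $k$. Letting $\lambda\uparrow1$ proves (11).

Taking $A=\Theta$ gives one of the two inequalities in (4).

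**Step 2: priors attaining the bound.** For $\beta<0$, the prior $J$ attains it by Theorem 1.

Let $0<\beta<1$. Consider the cubes of the grid of mesh $(L+\sqrt L)/\sqrt k$ that are contained in $\Theta$. Let $Q_j$ be the concentric cubes of side $L/\sqrt k$. Since $|\partial\Theta|=0$,
$$v_k:=\sum_jV(Q_j)\to(1+L^{-1/2})^{-d}V(\Theta).$$
Put $m_j=V(Q_j)/v_k$. For large $k$ we have $m_j\le CL^dk^{-d/2}$, with $C$ independent of $L\ge1$. Lemma 5(ii) provides probability measures $\nu_j$ on $Q_j$ such that
$$r_k\mathbb E_{\nu_j}g(m_jX_k[\nu_j])\le(1+\varepsilon)\kappa C_\beta v_k^{-\beta}.$$
Let $\pi_k=\sum_jm_j\nu_j$, so that $M_k\pi_k\le CL^d$. By subadditivity,
$$g(X_k[\pi_k])\le g(m_jX_k[\nu_j])+g(X_k[\pi_k-m_j\nu_j]).$$
The measure $\pi_k-m_j\nu_j$ lives at distance at least $\sqrt{L/k}$ from $Q_j$. For $\theta\in Q_j$, we bound the $\mathbb E_\theta$-expectation of the last term using (1) and Lemma 1(i), with $\gamma'=\beta$ and $R=c\sqrt L$. This gives
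$$\limsup_kG_k(\pi_k)\le(1+\varepsilon)(1+L^{-1/2})^{d\beta}\kappa C_\beta V(\Theta)^{-\beta}+CL^{d\beta}e^{-cL}.$$
Let $L\to\infty$ and then $\varepsilon\to0$.

Let $\beta=1$ and $\lambda>1$. Take $\pi_k$ uniform on $N=N(\Theta,\lambda t_k)$ points at mutual $\rho$-distances greater than $\lambda t_k$. At each of these points, $\pi_k(B_\rho(\theta,\lambda t_k))=1/N$ and $M_k\pi_k\le Ck^{d/2}/N\le C(\log k)^{d/2}$. Lemmas 6(ii) and 7(ii) give
$$G_k(\pi_k)\le r_k/N+o(1)\to\lambda^d\kappa C_1/V(\Theta).$$
Letting $\lambda\downarrow1$ completes the proof of (4).

**Step 3: convergence of the maximizers.** Let $\beta>-1$, and let $\pi_k$ be as in the statement, so that $G_k(\pi_k)\to\kappa C_\beta V(\Theta)^{-\beta}$. Let $A$ be the intersection of $\Theta$ with a box, and let $p$ be a limit point of $\pi_k(A)$. Both $A$ and $\Theta\setminus A$ have the same volume as their closures. Apply (11) to both sets and add. If $0<J(A)<1$, the quantity
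$$J(A)\Big(\frac p{J(A)}\Big)^{1+\beta}+(1-J(A))\Big(\frac{1-p}{1-J(A)}\Big)^{1+\beta}$$
is at least $1$ when $\beta<0$, and at most $1$ when $\beta>0$. Strict concavity in the first case, and strict convexity in the second, force $p=J(A)$. If $J(A)\in\{0,1\}$, the same conclusion follows by letting $v\downarrow0$ in (11) for the null set. Thus $\pi_k(A)\to J(A)$ for every box, which implies weak convergence. ∎

## 7 Technical lemmas

Assumption 1 is in force throughout this section, and so is Assumption 2 whenever $\beta<0$ or $\beta=1$.

### 7.1 Likelihood ratios

The first lemma uses the tensorization of affinities over convex sets, an idea of Le Cam and Birgé (see Le Cam, 1986, Chapter 16).

**Lemma 1.** *Let $0<\gamma'\le\gamma<1$. For a prior $\pi$, a point $\theta\in\Theta$ and $R\ge0$, let $\pi^R$ be the restriction of $\pi$ to $\{\sqrt k\rho(\theta,\cdot)\ge R\}$, and let $m=k^{-d/2}M_k\pi(\theta)$. Uniformly in $\pi$ and $\theta$:*

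*(i) $\mathbb E_\theta X_k[\pi^R]^\gamma\le Cm^{\gamma'}e^{-cR^2}$ for all $R\ge0$;*

*(ii) if $R=\lambda\sqrt{d\log k}$ with $\lambda>0$ fixed, then $\mathbb E_\theta X_k[\pi^R]^\gamma\le m^\gamma k^{-\gamma(1-\gamma)\lambda^2d/2+o(1)}$.*

*Proof.* Cut $\Theta\cap\{\sqrt k\rho(\theta,\cdot)\ge R\}$ along the grid of mesh $k^{-1/2}$. Let $B_j$ be the pieces with $m_j=\pi(B_j)>0$, and let $\nu_j$ be $\pi$ conditioned on $B_j$. Choose $\theta_j\in B_j$ and put $u_j=\sqrt k\rho(\theta,\theta_j)\ge R$. Then
$$m_j\le C(1+u_j)^dm,\qquad\#\{j:u_j\le u\}\le C(1+u)^d.\tag{12}$$

Write $\ell_\theta=\ell(\cdot|\theta)$, and extend $\rho$ to all densities. Let $D_j$ be the infimum of
$$D(\ell_\theta,p)=\int\big[(1-\gamma)\ell_\theta+\gamma p-\ell_\theta^{1-\gamma}p^\gamma\big]d\mu$$
over mixtures $p$ of the $\ell_{\theta'}$ with $\theta'\in B_j$. The density $\int\ell_k\,d\nu_j$ is a product of $k$ predictive densities, each of which is such a mixture. Integrating successively in $y_k,\dots,y_1$ gives $\mathbb E_\theta X_k[\nu_j]^\gamma\le(1-D_j)^k$. Therefore
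$$\mathbb E_\theta X_k[\pi^R]^\gamma\le\sum_jm_j^\gamma e^{-kD_j}.\tag{13}$$
Hellinger balls are convex, so these mixtures satisfy $\rho(p,\ell_{\theta_j})\le C/\sqrt k$. The integrand of $D$ is at least $\min(\gamma,1-\gamma)(\sqrt p-\sqrt{\ell_\theta})^2$, by the weighted arithmetic-geometric mean inequality. Hence $kD_j\ge cu_j^2-C$. As $m_j^\gamma\le m_j^{\gamma'}$, (i) follows from (12) and (13).

For (ii), consider points $\theta_n,\theta_n'\in\Theta$ and densities $p_n$ with $0<s_n=\rho(\theta_n,\theta_n')\to0$ and $\rho(p_n,\ell_{\theta_n'})=o(s_n)$. By Assumption 1, any subsequence has a further one along which:

- $\ell_{\theta_n}$ converges a.e. to a positive density;
- $(\sqrt{p_n}-\sqrt{\ell_{\theta_n}})/s_n$ converges in $L^2$ and a.e. to some $\eta$, with $\|\eta\|_2=1/2$.

By Taylor's formula, the integrand of $D(\ell_{\theta_n},p_n)/s_n^2$ then tends a.e. to $2\gamma(1-\gamma)\eta^2$. Fatou's lemma gives $\liminf D(\ell_{\theta_n},p_n)/s_n^2\ge\gamma(1-\gamma)/2$.

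It follows that $kD_j\ge(1-o(1))\gamma(1-\gamma)R^2/2$ uniformly over the indices with $u_j\le\log k$. For these indices, the polynomial factors in (12) are $k^{o(1)}$. The other indices contribute at most $Cm^\gamma e^{-c\log^2k}$ to (13). ∎

**Lemma 2.** *Let $\theta_k\to\theta\in U$, and let $\nu_k\to\nu$ weakly be finite measures on a fixed compact subset of $\mathbb R^d$. Let $\tilde\nu_k$ be the image of $\nu_k$ under $h\mapsto\theta_k+h/\sqrt k$. Under $\mathbb P_{\theta_k}$,*
$$X_k[\tilde\nu_k]\Longrightarrow\int\frac{\varphi(\xi-\mathcal I(\theta)^{1/2}h)}{\varphi(\xi)}\,d\nu(h).$$
*If $\theta_k'-\theta_k=O(k^{-1/2})$, then $\mathbb P_{\theta_k}$ and $\mathbb P_{\theta_k'}$ are mutually contiguous.*

*Proof.* Under Assumption 1, local asymptotic normality is locally uniform (Bickel et al., 1993, Proposition 2.1.2). That is, under $\mathbb P_{\theta_k}$ and for bounded $h_k$,
$$\log Z_k(\theta_k+h_k/\sqrt k)=h_k^TS_k-\tfrac12h_k^T\mathcal I(\theta)h_k+o_P(1),\qquad S_k\Longrightarrow\mathcal I(\theta)^{1/2}\xi,$$
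where $S_k$ is the normalized score at $\theta_k$. Contiguity follows from Le Cam's first lemma.

The expansion also proves the convergence when all the $\nu_k$ are carried by one finite set. In general, partition the compact set into finitely many $\nu$-continuity sets of diameter at most $\delta$, and move the mass of each to one of its points. By (6), this changes $X_k[\tilde\nu_k]$ by $O(\delta)$ in $L^1$, and the same is true of the limit. Let $\delta\to0$. ∎

The next estimates are in the manner of Ibragimov and Has'minskii (1981), as was their use in Step 4 of Section 5.

**Lemma 3.** *Suppose the moment condition of Assumption 2.*

*(i) For $\theta,\theta'\in\Theta$, $\ \mathbb E_\theta|Z_k(\theta')^{1/q}-1|^q\le C(\sqrt k\|\theta'-\theta\|)^q$.*

*(ii) Let $d<q'<q$. For every cube $Q\subset K$ of side $L/\sqrt k$ and every event $E$,*
$$\int_E\sup_{\theta\in Q}\ell_k(\cdot|\theta)\,d\mu^{\otimes k}\le C_L\sup_{\theta\in Q}\mathbb P_\theta(E)^{1-q'/q}.$$

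*Proof.* Let $S_k(\theta)=k^{-1/2}\nabla_\theta\log\ell_k$. The score is centred, so the Marcinkiewicz–Zygmund inequality gives $\mathbb E_\theta\|S_k(\theta)\|^q\le C$ on $K$. Thus $\nabla_\theta\ell_k^{1/q}$ has norm at most $C\sqrt k$ in $L^q(\mu^{\otimes k})$. Integrating along a segment proves (i) for close points. For the other pairs, it suffices that the left side is at most $2$.

For (ii), apply Morrey's inequality $\sup|w|^{q'}\le C_L\int(|w|^{q'}+\|\nabla w\|^{q'})$ on $[0,L]^d$ to the rescaled function $\ell_k^{1/q'}$. It gives
$$\sup_Q\ell_k\le C_Lk^{d/2}\int_Q\ell_k(\cdot|\theta)\big(1+\|S_k(\theta)\|^{q'}\big)d\theta .$$
Integrate over $E$ and use Hölder's inequality. ∎

### 7.2 The Gaussian problem

For $\beta<1$ and a nonzero finite measure $\nu$ with compact support, set
$$H(\nu)=\int_{\mathbb R^d}(\nu*\varphi)^\beta\,(\nu*\varphi^{1-\beta}).$$
For a probability measure, this is $\mathbb E_\nu X_1[\nu]^\beta$ in the model $\mathcal N(\theta,\mathrm{Id})$. By dominated convergence, $H$ is weakly continuous on the probability measures of any compact set. Let $\varphi_t$ be the density of $\mathcal N(0,t\,\mathrm{Id})$, so that $\varphi^{1-\beta}=C_\beta\varphi_{1/(1-\beta)}$.

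**Lemma 4.** *Let $A=\Gamma[0,L]^d$, where $\Gamma$ ranges over a compact set of invertible matrices, and let $\nu$ range over the probability measures on $A$. As $L\to\infty$, uniformly in $\Gamma$:*

*(i) if $-1\le\beta<0$, then $|A|^\beta\sup_\nu H(\nu)\le C_\beta+o(1)$;*

*(ii) if $0<\beta<1$, then $|A|^\beta\inf_\nu H(\nu)\to\kappa C_\beta$, where $\kappa=\kappa(\beta,d)$ satisfies the bounds of Theorem 2.*

*Proof.* Let $A^+$ be the $\sqrt L$-neighbourhood of $A$. Then $|A^+|\sim|A|$, and for fixed $t$ the density $\nu*\varphi_t$ has mass $1-o(1)$ in $A^+$. Hölder's inequality gives, for fixed $s>0$ and uniformly in $\nu$,
$$\int(\nu*\varphi_t)^{1+s}\ge(1-o(1))|A|^{-s}.\tag{14}$$

(i) Put $s=-\beta$, $t=s/(1+s)$, $u=\nu*\varphi_{1/(1+s)}$ and $v=\nu*\varphi=u*\varphi_t$. By Jensen's inequality,
$$H(\nu)=C_\beta\int uv^{-s}\le C_\beta\Big(\int\frac uv\Big)^s .$$
So it suffices to show $\int u/v\le(1+o(1))|A|$. Comparing the two kernels gives $u(z)/v(z)\le Ce^{-s\,\mathrm{dist}(z,A)^2/2}$. The integral outside $A$ is therefore $O(L^{d-1})$.

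Let $\sigma$ be the probability measure proportional to $u\mathbf 1_A$. Then
$$\int_A\frac uv\le F(\sigma):=\int\frac{d\sigma}{\sigma*\varphi_t}.$$
We bound $F$ over all probability measures on $A$, by a special case of the maximum diversity theorem of Leinster and Meckes (2016). Here is the argument.

By weak continuity, we may restrict to measures on a finite set $\{x_i\}$, with weights $p_i$. Put $K_{ij}=\varphi_t(x_i-x_j)$ and $w_i=1/\sum_jK_{ij}p_j$, so that $F=\sum_ip_iw_i$. This function is homogeneous of degree $0$. At a maximizer $\sigma^*$, its partial derivatives therefore vanish on the support, which reads
$$w_j^2=\sum_i(w_jK_{ij}p_i)\,w_i^2 .$$
The coefficients in parentheses are positive on the support and sum to $1$. Choosing $j$ in the support with the largest $w_j$ shows that $w$ is constant there. Consequently, by (14),
$$\frac1{F(\sigma^*)}=\sum_{i,j}p_ip_jK_{ij}=\int(\sigma^**\varphi_{t/2})^2\ge\frac{1-o(1)}{|A|}.$$

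(ii) For a nondegenerate parallelepiped $P$, let $e(P)=|P|^\beta\inf H$, the infimum being over probability measures on $P$. Define $\kappa$ by $\kappa C_\beta=\sup_Pe(P)$.

The functional $H$ is translation invariant, superadditive and homogeneous of degree $1+\beta$. Cover $A$ by $n=(1+o(1))|A|/|P|$ translates of $P$, and split $\nu$ accordingly into pieces of masses $m_j$. Then
$$H(\nu)\ge e(P)|P|^{-\beta}\sum_jm_j^{1+\beta}\ge e(P)(n|P|)^{-\beta}.$$
Thus $e(A)\ge(1-o(1))e(P)$ for every $P$, so $e(A)\to\kappa C_\beta$.

For the lower bound on $\kappa$, Hölder's inequality gives $(\nu*\varphi)^\beta(\nu*\varphi^{1-\beta})\ge(\nu*\varphi^{1/(1+\beta)})^{1+\beta}$. By (14),
$$\kappa C_\beta\ge\Big(\int\varphi^{1/(1+\beta)}\Big)^{1+\beta}=(2\pi)^{d\beta/2}(1+\beta)^{d(1+\beta)/2}.$$

For the upper bound we use an oscillating prior. Let $w(x)=1+\varepsilon\cos(\omega x_1)$, let $L$ be a multiple of its period, and let $\nu$ have density $L^{-d}w$ on $[0,L]^d$. Then $\nu*\varphi\le L^{-d}\,w*\varphi$. Write $\langle\cdot\rangle$ for the average over a period. Gaussian convolution is self-adjoint on periodic functions, so
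$$\frac{L^{d\beta}H(\nu)}{C_\beta}\le\big\langle(w*\varphi)^\beta\,(w*\varphi_{1/(1-\beta)})\big\rangle=\big\langle(1+\varepsilon a_1\cos\omega x_1)^\beta(1+\varepsilon a_2\cos\omega x_1)\big\rangle,$$
where $a_1=e^{-\omega^2/2}$ and $a_2=e^{-\omega^2/(2(1-\beta))}$. The right side does not depend on $L$, and equals
$$1+\frac{\varepsilon^2\beta a_1}2\Big(a_2-\frac{1-\beta}2a_1\Big)+O(\varepsilon^3).$$
Since $\beta>0$, we have $a_2/a_1\to0$ as $\omega\to\infty$. Choosing $\omega$ large and then $\varepsilon$ small makes this expression less than $1$. Hence $\kappa<1$. ∎

**Lemma 5.** *Let $\varepsilon>0$. For $L$ large enough, and then $k$ large enough, the following holds for every cube $Q=\theta+k^{-1/2}[0,L]^d\subset K$, with $\nu$ ranging over the probability measures on $Q$.*

*(i) If $-1\le\beta<0$, then $r_k\sup_\nu\mathbb E_\nu X_k[\nu]^\beta\le(1+\varepsilon)C_\beta V(Q)^{-\beta}$.*

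*(ii) If $0<\beta<1$ and $0<m\le k^{-d/4}$, then*
$$\left|\frac{r_k\inf_\nu\mathbb E_\nu g(mX_k[\nu])}{\kappa C_\beta\,m^\beta V(Q)^{-\beta}}-1\right|<\varepsilon .$$

*Proof.* Fix $L$. Take such cubes $Q_k$ with corners $\theta_k\to\theta$, probability measures $\nu_k\to\nu$ on $[0,L]^d$, and positive numbers $m_k\to0$. Let $\tilde\nu_k$ be as in Lemma 2, let $T\sim\tilde\nu_k$, and write $X_k=X_k[\tilde\nu_k]$. Let $\nu^\theta$ be the image of $\nu$ under $\mathcal I(\theta)^{1/2}$.

Lemma 2 applies at $\theta_k+h_k/\sqrt k$ for every convergent sequence $h_k$. So the conditional laws of $X_k$ given $T=\theta_k+h/\sqrt k$ converge uniformly in $h\in[0,L]^d$. It follows that
$$X_k\Longrightarrow X=\frac{(\nu^\theta*\varphi)(\zeta+\xi)}{\varphi(\xi)},$$
where $\zeta\sim\nu^\theta$ is independent of $\xi$. Note that $\mathbb EX^\beta=H(\nu^\theta)$.

If $\beta>0$, then (1) and $\mathbb EX_k=1$ make the variables $m_k^{-\beta}g(m_kX_k)$ uniformly integrable. Their expectations thus tend to $H(\nu^\theta)$.

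If $-1\le\beta<0$, take any $\varepsilon_k\downarrow0$. Put $\ell^*=\sup_{Q_k}\ell_k$, $p=\int\ell_k\,d\tilde\nu_k$ and $E_k=\{p<\varepsilon_k\ell^*\}$. Then
$$\mathbb E[X_k^{-1};X_k<\varepsilon_k]\le\int_{E_k}\frac{\int\ell_k^2\,d\tilde\nu_k}{p}\,d\mu^{\otimes k}\le\int_{E_k}\ell^*d\mu^{\otimes k}.$$
By Lemma 3(ii), $\int_{E_k}p\le\varepsilon_k\int\ell^*\to0$. So $\mathbb P_{\theta_k'}(E_k)\to0$ for some $\theta_k'\in Q_k$, and contiguity gives $\sup_{\theta'\in Q_k}\mathbb P_{\theta'}(E_k)\to0$. A second use of Lemma 3(ii) shows that the displayed bound tends to $0$. Hence $X_k^{-1}$, and therefore $X_k^\beta$, is asymptotically uniformly integrable. Thus $\mathbb EX_k^\beta\to H(\nu^\theta)$.

These arguments apply along any subsequence. By compactness and the continuity of $(\theta,\nu)\mapsto H(\nu^\theta)$, the convergences are uniform in the cube, in $\nu$ and in $m\le k^{-d/4}$. Apply Lemma 4 to $A=\mathcal I(\theta)^{1/2}[0,L]^d$, whose volume is $(1+o(1))k^{d/2}V(Q)$. ∎

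### 7.3 The exponent one

**Lemma 6.** *Let $\beta=1$. Uniformly in the prior $\pi$ and in $\theta\in\Theta$:*

*(i) for $0<\lambda<1$, $\ \mathbb E_\theta g(X_k[\pi])\ge(1-o(1))\min\{\pi(B_\rho(\theta,\lambda t_k)),k^{-\lambda d/2}\}$;*

*(ii) for $\lambda>1$ and some $\gamma=\gamma(\lambda)\in(0,1)$, $\ \mathbb E_\theta g(X_k[\pi])\le\pi(B_\rho(\theta,\lambda t_k))+o(k^{-d/2})\,M_k\pi(\theta)^\gamma$.*

*Proof.* (i) Let $m$ be the minimum, which we may assume positive. Let $\nu$ be $\pi$ conditioned on the ball. Monotonicity, Jensen's inequality and a change of measure give
$$\mathbb E_\theta g(X_k[\pi])\ge m\int\mathbb E_{\theta'}\Big[\frac{g(mZ)}{mZ}\Big]d\nu(\theta'),\qquad Z=\frac{\ell_k(\mathbf Y|\theta')}{\ell_k(\mathbf Y|\theta)}.$$
Since $g\ge0$ and $g(x)\sim x$ at $0$, it suffices to show that $k^{-\lambda d/2}Z\to0$ in $\mathbb P_{\theta'}$-probability, uniformly for $\rho=\rho(\theta,\theta')\le\lambda t_k$.

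Let $W_i=(\ell(Y_i|\theta)/\ell(Y_i|\theta'))^{1/2}-1$. Under $\mathbb P_{\theta'}$, we have $\mathbb EW_i^2=\rho^2/4$ and $\mathbb EW_i=-\rho^2/8$. Choose $\varepsilon>0$ with $(1+\varepsilon/2)\lambda<1$. Then choose $\eta\in(0,1)$ such that $2\log(1+w)\ge2w-(1+\varepsilon)w^2$ for $|w|\le\eta$.

By Lemma 3(i) for one observation, $\mathbb P_{\theta'}(\max_i|W_i|>\eta)\le Ckt_k^q\to0$. Outside this event,
$$\log Z\le\sum_{i=1}^k\big[-2W_i+(1+\varepsilon)W_i^2\mathbf 1_{|W_i|\le\eta}\big].$$
This sum has variance $O(\log k)$ and mean at most $(1+\varepsilon/2)\lambda^2(d/2)\log k$. Chebyshev's inequality concludes.

(ii) Choose $\gamma<1$ such that (1) holds and $\gamma\lambda^2>1$. With $R=\lambda\sqrt{d\log k}$, subadditivity and (1) give
$$\mathbb E_\theta g(X_k[\pi])\le\pi(B_\rho(\theta,\lambda t_k))+C\,\mathbb E_\theta X_k[\pi^R]^\gamma .$$
Apply Lemma 1(ii), noting that $\gamma+\gamma(1-\gamma)\lambda^2>1$. ∎

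**Lemma 7.** *For a Borel set $A\subset\Theta$, let $N(A,t)$ be the largest number of points of $A$ at mutual $\rho$-distances greater than $t$.*

*(i) For every prior, $\int_A\pi(B_\rho(\theta,t))^{-1}d\pi(\theta)\le N(A,t)$.*

*(ii) We have $\limsup_{t\to0}t^dN(A,t)\le2^d\Delta_dV(\bar A)/\omega_d$. If $|\partial\Theta|=0$, then $t^dN(\Theta,t)\to2^d\Delta_dV(\Theta)/\omega_d$.*

*Proof.* (i) This is a version for measures of the Caro–Wei inequality, with its random-ordering proof (see Alon and Spencer, 2016). Draw $T_1,T_2,\dots$ independently from $\pi$. Keep $T_n$ if it lies in $A$ and is at distance greater than $t$ from all of $T_1,\dots,T_{n-1}$. At most $N(A,t)$ points are kept. Their expected number is $\sum_{n\ge1}\int_A(1-\pi(B_\rho(\theta,t)))^{n-1}d\pi(\theta)$, which is the stated integral.

(ii) For the Euclidean distance and a parallelepiped $P$, the packing number is asymptotic to $2^d\Delta_d|P|/(\omega_dt^d)$. This is the usual characterization of $\Delta_d$ (Rogers, 1964, Chapter 1). By (5), on each cube of a fine enough fixed grid, $\rho$ is within a factor $1\pm\varepsilon$ of the distance $\|\mathcal I(\theta_0)^{1/2}(\theta-\theta')\|$, where $\theta_0$ is the centre of the cube.

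For the upper bound, add the packing numbers of the cubes meeting $A$. For the lower bound, take the cubes contained in $\Theta$, shrink them slightly so that they are at positive mutual distances, and take the union of their packings. Let $t\to0$, and then let the shrinkage, the mesh and $\varepsilon$ tend to $0$. ∎

## 8 Conclusion and perspectives

For every nonzero exponent in $(-1,1]$, the Jeffreys prior is a reference prior in two senses: it maximizes the limiting criterion, and it is the limit of the finite-sample maximizers. The corresponding optimal values agree only for negative exponents. For positive exponents, priors with structure at scale $k^{-1/2}$, or $\sqrt{\log k/k}$ for total variation, do strictly better at leading order. Numerical maximizers of such criteria should therefore be compared with the Jeffreys prior in the weak topology.

Three questions remain open. For $0<\beta<1$, Lemma 4 characterizes and bounds $\kappa$, but gives neither its value nor the optimal local configuration. For $\beta=-1$, we obtain the maximal value but not the limit of the maximizers. Finally, non-compact parameter spaces are not treated here.
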